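# Masked Diffusion Models are Locally Universal Learned-Order Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Kohli and Sarawagi showed that the loss of a masked diffusion model (MDM) with one noise schedule per position is an average of autoregressive losses over decoding orders. Which averages arise in this way? We prove a converse and determine its range. For sequences of length $L$, every order-averaged loss is exactly a diffusion loss once it is mixed, with small enough weight, into the uniform-order loss. The optimal weight is $\exp(-(\frac{2\log 2-1}{4}+o(1))L^2)$. For mixtures of $K$ schedules we find the optimal exponent for every $K\le 2^L$. It is an area under the binary rate–distortion curve, and it vanishes at one bit of shared randomness per token. We also extend the decomposition to correlated and data-dependent masking, where it covers every learned-order autoregressive model.

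## 1 Introduction

An autoregressive model needs an order in which to generate its variables, and tables, graphs and images come with no obvious one. Masked diffusion models (Sahoo et al., 2024; Shi et al., 2024) avoid the choice by revealing tokens at random times. With a common noise schedule, their loss is the autoregressive loss averaged uniformly over orders (Hoogeboom et al., 2022; Ou et al., 2025). Learned-order autoregressive models (LO-ARMs; Wang et al., 2025) instead train a distribution over orders.

Garg et al. (2025) connect the two. When each position has its own schedule, the diffusion loss is an autoregressive loss averaged over the ranking of independent reveal times. Hong et al. (2026) allow data-dependent schedules and approximate any fixed order. Arriola and Kuleshov (2026) use offset schedules to interpolate between left-to-right and uniform orders.

These results start from a schedule, or treat particular orders. A general converse looks unpromising, because rankings of independent variables fill only a lower-dimensional set of order distributions when $L\ge4$ (Babson et al., 2026; Turvey, 2026). However, different order distributions can have the same loss. We therefore ask: *how much of the space of learned-order objectives can masked diffusion express exactly?*

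**Our Contributions.** We extend the decomposition of Garg et al. to arbitrary joint densities of masking times, with a remainder term, and determine when independent masking makes the remainder vanish (Proposition 3.1). This part is elementary. Our main result (Theorem 3.2) is a converse in their own setting, and for mixtures of their schedules, with upper and lower bounds that agree in the leading constant of the exponent. Section 4 gives two examples, and Appendix B contains all proofs.

## 2 Background

Let $x$ be a sequence of $L\ge2$ tokens from a finite vocabulary with at least two symbols. Logarithms are natural unless marked otherwise, and implicit constants are absolute. We use generation time $s=1-t$, so an order $\pi$ lists the positions as they are decoded.

A *schedule* is a curve $F=(F_1,\dots,F_L)$ whose coordinates are absolutely continuous and nondecreasing on $[0,1]$, with $F_i(0)=0$ and $F_i(1)=1$. In the usual notation, $F_i(s)=\alpha_{1-s,i}$. Position $i$ is revealed at an independent time with distribution function $F_i$. A denoiser $\mu_i(\cdot\mid x_S)$ predicts token $i$ from the revealed set $S$. The diffusion loss is

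$$
\mathcal L_F=-\sum_i\sum_{S\subseteq[L]\setminus i}\Big(\int_0^1\prod_{j\in S}F_j\prod_{j\notin S\cup i}(1-F_j)\,dF_i\Big)\log\mu_i(x_i\mid x_S). \tag{1}
$$

For a distribution $Q$ over orders, define

$$
\mathcal E_Q=-\mathbb E_{\pi\sim Q}\sum_{k=1}^L\log\mu_{\pi_k}(x_{\pi_k}\mid x_{\pi_{<k}}). \tag{2}
$$

The integral in (1) is the probability that $S$ is exactly the set revealed before $i$. Hence $\mathcal L_F=\mathcal E_{P_F}$, where $P_F$ is the law of the ranking of the reveal times. This is Proposition 3.1 of Garg et al. (2025), who also treat time-dependent denoisers.

We regard (1) and (2) as functions of $(x,\mu)$ and call them *objectives*. Two objectives are equal when they agree for every sequence and every denoiser.

## 3 Masked Diffusion and Learned-Order Autoregression in Both Directions

### 3.1 Decomposing the ELBO under General Masking

Let the reveal times have any joint density, possibly depending on $x$. Sorting them gives a density $q(\pi,\mathbf s\mid x)$, where $0=s_0<s_1<\dots<s_L<1$.

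At step $k$ the reverse process sees the history $z_k=(\pi_{<k},x_{\pi_{<k}})$. It reveals a masked position $i$ at rate $r_i(z_k,s)$ and draws its token from $\mu_i(\cdot\mid x_{\pi_{<k}},s)$. We assume that the total rate $r$ over masked positions is locally integrable on $[0,1)$ and has divergent integral at $1$. The joint density of the reverse process is then $p(x,\pi,\mathbf s)=p^x(\pi,\mathbf s)\prod_k\mu_{\pi_k}(x_{\pi_k}\mid x_{\pi_{<k}},s_k)$, where

$$
p^x(\pi,\mathbf s)=\prod_{k=1}^L r_{\pi_k}(z_k,s_k)\exp\Big(-\int_{s_{k-1}}^{s_k}r(z_k,u)\,du\Big). \tag{3}
$$

The negative evidence lower bound (ELBO) is $\mathcal L(x)=\mathbb E_q\log[q(\pi,\mathbf s\mid x)/p(x,\pi,\mathbf s)]$.

An LO-ARM consists of an order policy $\rho(\pi_k\mid z_k)$, a time-independent denoiser, and a variational distribution $q(\pi\mid x)$.

**Proposition 3.1.** *Let $\Delta(x)=\mathbb E_{q(\pi\mid x)}\mathrm{KL}\big(q(\mathbf s\mid\pi,x)\,\|\,p^x(\mathbf s\mid\pi)\big)\ge0$, where the divergence is taken to be infinite if $p^x(\pi)=0$.*

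*(a) There is an order policy $\rho$ with $p^x(\pi)=\prod_k\rho(\pi_k\mid z_k)$, and*

$$
\mathcal L(x)=-\mathbb E_q\sum_k\log\mu_{\pi_k}(x_{\pi_k}\mid x_{\pi_{<k}},s_k)+\mathrm{KL}\big(q(\pi\mid x)\,\|\,p^x(\pi)\big)+\Delta(x). \tag{4}
$$

*If $\mu$ is time-independent, the first two terms are the negative ELBO of an LO-ARM with the same likelihood as the diffusion model.*

*(b) Every LO-ARM, with any variational distribution, arises in this way with the same negative ELBO.*

*(c) Suppose the reveal times are independent given $x$, with positive continuous densities $f_i(\cdot\mid x)$ on $(0,1)$. Some choice of rates gives $\Delta(x)=0$ for all $x$ if and only if no $f_i$ depends on $x$.*

For a strictly increasing, data-independent schedule and rates $r_i=F_i'/(1-F_i)$, we have $p^x=q$. The last two terms of (4) vanish, which recovers both forms of the result of Garg et al. Part (b) uses correlated reveal times. By part (c), exact equivalence with independent, fully supported times forces a data-independent schedule. We now determine what such schedules can express.

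### 3.2 Which Objectives Come from Noise Schedules

Let $\mathcal P$ be the polytope of all objectives $\mathcal E_Q$. Its dimension is $D=(L-2)2^{L-1}+1$. Let $\mathcal M_K\subseteq\mathcal P$ be the set of convex combinations of at most $K$ objectives $\mathcal L_F$. These are the losses of models that draw one of $K$ schedules, independently of the data, and use it in both processes. The setting of Garg et al. is $K=1$.

Write $\mathcal E_{\rm unif}$ for the standard MDM objective, and define

$$
\eta(L,K)=\sup\big\{\eta\in[0,1]:(1-\eta)\mathcal E_{\rm unif}+\eta\,\mathcal E_Q\in\mathcal M_K\text{ for every }Q\big\},
$$

$$
V(L,K)=\big(\operatorname{vol}\mathcal M_K/\operatorname{vol}\mathcal P\big)^{1/D}.
$$

Here vol is outer Lebesgue measure on the affine hull of $\mathcal P$. Any translate of $\eta\mathcal P$ inside $\mathcal M_K$ has $\eta\le V(L,K)$, wherever it is placed.

With $H(u)=-u\log u-(1-u)\log(1-u)$, put

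$$
\kappa(\beta)=\int_0^{1/2}\big(\log2-H(u)-\beta\big)_+\,du .
$$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for all $L\ge2$ and $1\le K\le2^L$, with $\beta=(\log K)/L$,*

$$
e^{-\kappa(\beta)L^2-CL^{3/2}\log L}\;\le\;\eta(L,K)\;\le\;V(L,K)\;\le\;e^{-\kappa(\beta)L^2+CL\log L}.
$$

*The lower bound is achieved by uniform mixtures of smooth schedules with $\frac12\le F_i'\le\frac32$.*

Since $\int_0^{1/2}H=\frac14$, the case $K=1$ reads as follows.

**Corollary 3.3.** *Let $\kappa_0=(2\log2-1)/4\approx0.0966$. For every order distribution $Q$ and every $0\le\eta\le e^{-\kappa_0L^2-CL^{3/2}\log L}$, there is a smooth, strictly increasing schedule $F$ with*

$$
\mathcal L_F=(1-\eta)\,\mathcal E_{\rm unif}+\eta\,\mathcal E_Q .
$$

*The constant $\kappa_0$ cannot be lowered, even if all schedules are allowed and $\mathcal E_{\rm unif}$ is replaced by any other fixed objective.*

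In particular, the standard MDM objective is an interior point of $\mathcal M_1$. For $L\ge4$, the analogous statement for order distributions fails for every $\eta>0$, by the dimension bound of Babson et al. (2026).

**Corollary 3.4.** *The least $K$ with $\mathcal M_K=\mathcal P$ is $2^{(1+o(1))L}$. Even $V(L,K)\ge e^{-o(L^2)}$ requires $K\ge2^{(1-o(1))L}$.*

Necessity holds because $\kappa$ is nonincreasing and positive on $[0,\log2)$. For sufficiency, each fixed order comes from a schedule with disjoint reveal intervals, so Carathéodory's theorem gives $\mathcal M_{D+1}=\mathcal P$.

The exponent has a geometric explanation. An objective records integrals of multilinear polynomials along the schedule. At scale $2^{-k}$, a family of $K$ monotone curves visits roughly $K2^k$ cells. Each cell supplies roughly $\binom Lr$ Taylor coefficients of order at most $r$. Detecting all $2^L$ monomials therefore requires $K2^k\binom Lr\gtrsim2^L$, and this scale costs a factor $2^{-r}$. Multiplying the costs over all scales gives $e^{-\kappa L^2}$. A schedule that follows a tree of covering codes attains this rate.

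## 4 Examples

**Bidirectional training.** Let $L\ge3$, and let $Q$ give equal weight to the left-to-right and right-to-left orders. Position 1 precedes position 2 with probability $\frac12$, and so does position 3, but they never both do. These probabilities are determined by the objective (Appendix B.2). For any schedule, Chebyshev's association inequality gives

$$
\int F_1F_3\,dF_2\ \ge\ \int F_1\,dF_2\int F_3\,dF_2 .
$$

Thus $\mathcal E_Q\notin\mathcal M_1$. By Corollary 3.3, a small positive amount of it can still be mixed into the standard objective exactly.

**Data-dependent power schedules.** The model of Hong et al. (2026) has forward schedules $1-t^{w_i(x)}$, reverse rates $\hat w_i(z_k)/t$, and a time-independent denoiser. Let $W_k$ and $\hat W_k$ be the sums of these weights over the positions masked at step $k$.

In the variable $-\log t$, the waiting times given $\pi$ are independent exponentials, with rates $W_k$ under $q$ and $\hat W_k$ under $p^x$. Therefore

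$$
\Delta(x)=\mathbb E_{q(\pi\mid x)}\sum_{k=1}^L\Big(\frac{\hat W_k}{W_k}-1-\log\frac{\hat W_k}{W_k}\Big).
$$

By Proposition 3.1(a), $\mathcal L-\Delta$ is still an upper bound on the negative log-likelihood of the same continuous-time model. By part (c), it is strictly tighter for some $x$ whenever the forward weights depend on the data.

## 5 Discussion and Future Work

Position-dependent schedules can move the training objective in every direction available to a state-independent order distribution. Theorem 3.2 determines how far they can move it in all directions, and how shared randomness extends that range.

The theorem concerns exact equality for all denoisers. It does not rule out good approximations for a particular network class, and the schedules we construct oscillate too rapidly for practical use. The second-order term in the exponent remains open, as does an explicit system of inequalities describing $\mathcal M_1$.

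# Appendix

## A Related Work

The closest diffusion results are those of Garg et al. (2025), Hong et al. (2026) and Arriola and Kuleshov (2026). Hong et al. split their bound into a reconstruction loss and a rate mismatch. Equation (4) splits the mismatch further, into an order term and a removable timing term, using the chain rule for relative entropy. Turok et al. (2026) describe MDM sampling through order policies. Shih et al. (2022) describe any-order training through weights on the subset lattice.

In choice theory, $\mathcal P$ is the random utility polytope, and our coordinates for it are classical (Block and Marschak, 1960; Falmagne, 1978). The set $\mathcal M_1$ corresponds to independent utilities. Necessary inequalities such as the one in Section 4 go back to Sattath and Tversky (1976); see also Joe (2000). Approximate representation of choice probabilities is a different problem, studied by Chierichetti et al. (2021).

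Babson et al. (2026) bounded the dimension of the ranking laws of independent variables by $\sum_{k=2}^L\binom Lk(k-1)!$, and Turvey (2026) proved equality. Those results concern dimension and give no estimate of size. We know of no earlier determination of the growth rate of $\log\eta$ or $\log V$.

Our upper bound adapts the determinant method of Bombieri and Pila (1989) to many scales. Our lower bound uses a covering lemma of Vereshchagin and Vitányi (2010), arranged as in successive refinement (Equitz and Cover, 1991). It also uses the classical equality of power sums over shifted Chebyshev nodes.

## B Proofs

### B.1 Proof of Proposition 3.1

**(a)** Given the past, the $k$th factor of (3) is a probability density in $(\pi_k,s_k)$. Hence $p^x$ is a probability density, and the marginal $p^x(\pi_{\le k})$ depends on $x$ only through $x_{\pi_{<k}}$. Set $\rho(\pi_k\mid z_k)=p^x(\pi_{\le k})/p^x(\pi_{<k})$, with an arbitrary choice when the denominator is zero.

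By definition, $\mathcal L(x)$ is the first term of (4) plus $\mathrm{KL}(q(\pi,\mathbf s\mid x)\|p^x(\pi,\mathbf s))$. The chain rule gives (4). If $\mu$ is time-independent, integrating out $\mathbf s$ gives

$$
p(x,\pi)=\prod_k\rho(\pi_k\mid z_k)\,\mu_{\pi_k}(x_{\pi_k}\mid x_{\pi_{<k}}),
$$

which is the LO-ARM joint law.

**(b)** In the forward process, draw $\pi\sim q(\cdot\mid x)$. Assign to $\pi_1,\dots,\pi_L$ the order statistics of $L$ independent uniform times. In the reverse process, take $r_i(z_k,s)=(L-k+1)\rho(i\mid z_k)/(1-s)$.

Then $p^x(\pi)=\prod_k\rho(\pi_k\mid z_k)$. Under both processes, the times given $\pi$ are uniform order statistics. Their densities cancel, so the two negative ELBOs agree.

**(c)** If no $f_i$ depends on $x$, the hazard rates of the $f_i$ give $p^x=q$.

Conversely, suppose $\Delta\equiv0$. For every $\pi$ and $x$, the function $\prod_kf_{\pi_k}(s_k\mid x)$ is then almost everywhere proportional to $p^x(\pi,\mathbf s)$. Let $x,x'$ differ only at position $i$, and choose $\pi$ with $\pi_L=i$. No history contains that token, so $p^x(\pi,\cdot)=p^{x'}(\pi,\cdot)$. By continuity,

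$$
\prod_k \frac{f_{\pi_k}(s_k\mid x)}{f_{\pi_k}(s_k\mid x')}
$$

is constant on $0<s_1<\dots<s_L<1$. Varying one $s_k$ at a time shows that each ratio is locally constant on $(0,1)$, hence constant. A constant ratio of probability densities is $1$. So changing one token changes none of the densities, and none depends on $x$. ∎

### B.2 Coordinates for Objectives

The coefficient of $-\log\mu_i(x_i\mid x_S)$ in $\mathcal E_Q$ is the probability that the predecessors of $i$ are exactly $S$. For fixed $x$, these losses can be assigned arbitrary positive values independently. So the objective determines its coefficients. By Möbius inversion, the coefficients are linearly equivalent to

$$
c_Q(i,A)=Q(\text{every element of }A\text{ precedes }i),\qquad A\subseteq[L]\setminus i .
$$

For nonempty $B$ we have $\sum_{i\in B}c_Q(i,B\setminus i)=1$. We may therefore drop the coordinate with $i=\max B$ and keep

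$$
I=\{(i,A): i\notin A,\ A\text{ contains some }j>i\}.
$$

Position $i$ contributes $n_i=2^{L-1}-2^{i-1}$ coordinates. Thus $|I|=D$, $n_L=0$, and $2^{L-2}\le n_i\le2^{L-1}$ for $i<L$.

We identify $\mathcal P$ with its image in $[0,1]^I$, which has integer vertices. The lower bound in B.3 shows in particular that it has full dimension. Writing $y_A=\prod_{j\in A}y_j$, the coordinates of $\mathcal L_F$ are

$$
c_F(i,A)=\int_0^1F(s)_A\,dF_i(s). \tag{5}
$$

Put $R=\lfloor L/2\rfloor$, $b(r)=\log\binom Lr$, and

$$
\Lambda=\sum_{r=0}^{R-1}\big(L\log2-\log K-b(r)\big)_+ .
$$

We have $b(r)=LH(r/L)+O(\log L)$, and the integrand defining $\kappa$ is bounded and monotone. Hence, uniformly in $K$,

$$
\Lambda=\kappa(\beta)L^2+O(L\log L). \tag{6}
$$

### B.3 Proof of Theorem 3.2: Lower Bound

We first construct short curves on which no multilinear polynomial is too small. The following covering lemma is due to Vereshchagin and Vitányi (2010); see also Vereshchagin and Shen (2016). We include their argument to fix the constant.

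**Lemma B.1.** *For $0\le r'\le r\le R$, the Hamming ball of radius $r$ about $0$ in $\{0,1\}^L$ is covered by at most $(L+1)^3\binom Lr/\binom L{r'}$ balls of radius $r'$.*

*Proof.* Fix a weight $u$ with $r'<u\le r$. For each word $y$ of weight $r'$, the weight of $y\oplus1^j0^{L-j}$ moves from $r'$ to $L-r'$ in unit steps as $j$ runs from $0$ to $L$. It therefore equals $u$ for some $j$. Hence some ball of radius $r'$ contains at least $\binom L{r'}/(L+1)$ words of weight $u$.

After a random permutation of coordinates, this ball covers any given word of weight $u$ with probability at least $p=\binom L{r'}/\big((L+1)\binom Lr\big)$. Since $2^Le^{-L}<1$, some $\lceil L/p\rceil$ such balls cover every word of weight $u$. One further ball covers all weights at most $r'$. The total is at most $1+r\lceil L/p\rceil$, which is within the stated bound. ∎

For a multilinear polynomial $f$, let $\|f\|$ be the largest absolute value of a coefficient.

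**Lemma B.2.** *There are nonempty sets $Y_1,\dots,Y_K\subset\mathbb R^L$ with the following properties. Each has size $e^{O(L)}$ and lies on a closed polygonal path through $0$ of $\ell_\infty$-length at most $2L$. Every multilinear $f$ satisfies*

$$
\max_{y\in Y_1\cup\dots\cup Y_K}|f(y)|\ge\varepsilon\|f\|,\qquad \varepsilon=e^{-\Lambda-O(L^{3/2}\log L)}.
$$

*Proof.* **The sets.** Set $r_0=L$. Let $r_1$ be the least $r\ge0$ with $K\binom Lr\ge\binom LR$. For $k\ge1$ put $r_{k+1}=\max(0,r_k-\lceil\sqrt L\rceil)$, stopping at the first $m$ with $r_m=0$. Then $m\le L$ and $m=O(\sqrt L)$. Define

$$
N_1=2(L+1)^3,\qquad N_k=(L+1)^3\binom L{r_{k-1}}\Big/\binom L{r_k}\quad(k\ge2),\qquad \delta_k=(N_1\cdots N_k)^{-1}.
$$

The cube is the union of two balls of radius $R$. By Lemma B.1, it is covered by balls of radius $r_1$ about a set $C_1$ of at most $KN_1$ words. For $k\ge2$, choose a set $C_k$ of at most $N_k$ words whose balls of radius $r_k$ cover the ball of radius $r_{k-1}$ about $0$.

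Write $C_1$ as a union of $K$ nonempty groups of size at most $N_1$, allowing overlaps. Each group defines a set $Y$ consisting of the points $\sum_{k=1}^m\delta_k\chi_k$, with $\chi_1$ in that group and $\chi_k\in C_k$ for $k\ge2$.

The partial sums form a tree rooted at $0$. At depth $k$ it has at most $1/\delta_k$ edges, each of length at most $\delta_k$. A depth-first tour thus has length at most $2m\le2L$. Also $|Y|\le1/\delta_m\le2(L+1)^{3m}2^L=e^{O(L)}$.

**Finding a large value.** Put $f_0=f$. We choose $\chi_k\in C_k$ successively and set

$$
f_k(y)=f_{k-1}\big((\chi_k+y)/N_k\big)=f\Big(\sum_{l\le k}\delta_l\chi_l+\delta_ky\Big).
$$

Suppose $f_{k-1}$ has a coefficient of absolute value at least $M$ at a set $A$ with $|A|\le r_{k-1}$. The corresponding coefficient of $g(y)=f_{k-1}(y/N_k)$ has absolute value at least $MN_k^{-r_{k-1}}$. It equals $\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(\mathbf 1_B)$. Hence some $B\subseteq A$ has

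$$
|g(\mathbf 1_B)|\ge2^{-L}MN_k^{-r_{k-1}}.
$$

Choose $\chi_k\in C_k$ within Hamming distance $r_k$ of $\mathbf 1_B$. Then $g(\mathbf 1_B)=f_k(\mathbf 1_B-\chi_k)$ is a signed sum of at most $2^L$ coefficients of $f_k$, all of degree at most $r_k$. One of them has absolute value at least $4^{-L}MN_k^{-r_{k-1}}$.

Since $r_m=0$, the final coefficient is $f_m(0)$, which is a value of $f$ on one of our sets. The logarithm of the total factor lost is at most

$$
O(mL\log L)+\sum_{k=2}^mr_{k-1}\big(b(r_{k-1})-b(r_k)\big).
$$

Because $b$ is increasing on $[0,R]$, the last sum is at most

$$
\sum_{r=1}^{r_1}\big(r+\lceil\sqrt L\rceil\big)\big(b(r)-b(r-1)\big)=\sum_{r=0}^{r_1-1}\big(b(r_1)-b(r)\big)+O(L^{3/2}).
$$

If $r_1\ge1$, its minimality gives $b(r_1)\le b(r_1-1)+\log L\le L\log2-\log K+\log L$. The right side is therefore at most $\Lambda+O(L^{3/2})$. If $r_1=0$, the sum is empty. ∎

We now turn each set $Y$ into a family of schedules. For $\lambda\in\mathbb R^I$, extended by zero outside $I$, define

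$$
\omega_i(y)=\sum_{A\subseteq[L]\setminus i}\lambda(i,A)\,y_A,\qquad \Omega_{ij}=\partial_j\omega_i-\partial_i\omega_j .
$$

By (5),

$$
\langle\lambda,c_F\rangle=\int_0^1\sum_i\omega_i(F)\,F_i'\,ds. \tag{7}
$$

Since $\omega_i$ is multilinear and does not involve $y_i$, the integrand is affine in each coordinate function $F_j$ separately.

Take $(i,A)\in I$ with $|\lambda(i,A)|=\|\lambda\|_\infty$, and let $j=\max A>i$. The pair $(j,(A\setminus j)\cup i)$ is not in $I$. So the coefficient of $y_{A\setminus j}$ in $\Omega_{ij}$ is $\lambda(i,A)$, and

$$
\max_{i,j}\|\Omega_{ij}\|\ge\|\lambda\|_\infty. \tag{8}
$$

**Step 1: a loop through $Y$.** A *label* is a triple $\tau=(y,a,j)$ with $y\in Y$, $a\in\{0,e_1,\dots,e_L\}$ and $j\in[L]$. Put $w=1/(16L(L+1)|Y|)$.

Build a loop on $[0,1]$ as follows. Rest at $0$ for time $\frac18$ at each end, and spend total time $\frac14$ on the tour of Lemma B.2. For each label $(y,a,j)$, interrupt the tour at $y$ and travel

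$$
y\ \to\ y-2wa\ \to\ y+2wa\ \to\ y
$$

in times $2w$, $4w$ and $2w$. These detours take total time $\frac12$. Finally, convolve with a smooth even probability density supported in $(-w,w)$.

The result is a smooth loop $v$ that vanishes near $0$ and $1$ and has $\|v'\|_\infty\le8L$. Each label has a centre $\sigma_\tau$ with

$$
v(\sigma)=y+(\sigma-\sigma_\tau)a\qquad\text{for }|\sigma-\sigma_\tau|\le w, \tag{9}
$$

and these intervals are disjoint.

**Step 2: interchangeable time windows.** Let $N=L(L+2)$ and $h=1/(2N^2)$. For $0\le\nu\le L$ and $0\le l<L$, put

$$
\xi_{\nu,l}=\frac12+\frac14\cos\frac{\pi\,(\nu+1+2l(L+2))}{N}.
$$

For fixed $\nu$, the $L$ angles are equally spaced around the circle. Averaging a trigonometric polynomial of degree below $L$ over them gives its constant term. Thus

$$
\sum_lP(\xi_{\nu,l})\text{ is independent of }\nu\quad\text{for every polynomial }P\text{ with }\deg P<L. \tag{10}
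$$

If two nodes coincide, then $\nu+1\equiv\pm(\nu'+1)\pmod{2(L+2)}$, with the same sign as relates their angles. This forces the plus sign and $\nu=\nu'$, and then $l=l'$. Distinct cosines of multiples of $\pi/N$ differ by at least $1-\cos(\pi/N)\ge2/N^2$. So the windows $(\xi_{\nu,l},\xi_{\nu,l}+h)$ are disjoint subsets of $(0,1)$.

**Step 3: inserting the loop without changing the objective.** Let $u^0=v$, and for $1\le\nu\le L$ let

$$
u^\nu=\big(v_1,\dots,v_{\nu-1},\,-(L-\nu+1)v_\nu,\,0,\dots,0\big).
$$

With $\gamma=1/(32L^2)$, define

$$
F^0(s)=s\mathbf 1+\gamma h\,u^\nu\big((s-\xi_{\nu,l})/h\big)
$$

on window $(\nu,l)$, and $F^0(s)=s\mathbf 1$ elsewhere. This is a smooth schedule with derivatives in $[\frac34,\frac54]$. We claim that $c_{F^0}=c_{\rm unif}$.

Let $G(u)$ be the total contribution to (7) of the $L$ windows with first index $\nu$, when the loop $u$ is placed in each. The contribution of a single window is a polynomial of degree below $L$ in its left endpoint. By (10), $G$ does not depend on $\nu$.

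Write $v^{\le\nu}=(v_1,\dots,v_\nu,0,\dots,0)$. Since $G$ is affine in the $\nu$th coordinate function,

$$
(L-\nu+1)\,G(v^{\le\nu})+G(u^\nu)=(L-\nu+2)\,G(v^{\le\nu-1}).
$$

Summing over $\nu=1,\dots,L$ gives $\sum_{\nu=0}^LG(u^\nu)=(L+1)G(0)$. So (7) takes the same value at $F^0$ as at the linear schedule. This holds for every $\lambda$, which proves the claim.

**Step 4: perturbations with an exactly linear effect.** Fix a smooth probability density $\varphi_0$ compactly supported in $(-1,1)$, and put

$$
\varphi(s)=\sum_{k=1}^{L+1}(-1)^{k-1}\binom{L+1}k\frac{L+1}k\,\varphi_0\Big(\frac{(L+1)s}k\Big).
$$

Finite differences of order $L+1$ annihilate polynomials of degree at most $L$. Hence $\int\varphi P=P(0)$ for every such $P$. Also, $\varphi$ is supported in $(-1,1)$ and $\|\varphi'\|_\infty\le e^{O(L)}$.

Let $s_{l,\tau}=\xi_{0,l}+h\sigma_\tau$ and $\zeta=(hw)^2/(4\|\varphi'\|_\infty)\ge e^{-O(L)}$. For each $l$ and each $\tau=(y,a,j)$, choose $\theta_{l,\tau}\in[-1,1]$ and add

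$$
\theta_{l,\tau}\,\frac{\zeta}{hw}\,\varphi\Big(\frac{s-s_{l,\tau}}{hw}\Big)
$$

to coordinate $j$ of $F^0$. These functions have disjoint supports and derivatives bounded by $\frac14$. The result $F^\theta$ is a smooth schedule with derivatives in $[\frac12,\frac32]$.

Adding a smooth, compactly supported function $\psi$ to coordinate $j$ alone changes (7) by exactly

$$
\int\Big(\psi\sum_{i\ne j}\partial_j\omega_i(F^0)\,(F_i^0)'+\omega_j(F^0)\,\psi'\Big)ds=\int\psi\sum_i\Omega_{ij}(F^0)\,(F^0_i)'\,ds,
$$

where we integrated by parts. By (9), on the support of perturbation $(l,\tau)$ we have

$$
F^0(s)=s\mathbf 1+\gamma hy+\gamma(s-s_{l,\tau})a .
$$

The factor multiplying $\psi$ is therefore a polynomial of degree below $L$ there, and the kernel evaluates it at $s_{l,\tau}$. Since the supports are disjoint, the changes add:

$$
\langle\lambda,c_{F^\theta}-c_{\rm unif}\rangle=\zeta\sum_{l,\tau}\theta_{l,\tau}\,g_\tau(s_{l,\tau}), \tag{11}
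$$

where

$$
g_{(y,a,j)}(s)=\sum_i(1+\gamma a_i)\,\Omega_{ij}(s\mathbf 1+\gamma hy).
$$

**Step 5: the perturbations fill a cube.** Carry out Steps 1–4 for each of $Y_1,\dots,Y_K$, with separate parameters $\theta$, and mix the schedules uniformly. By (11), the resulting objectives form a set $c_{\rm unif}+Z$, where $Z$ is a linear image of a cube. In particular, $Z$ is compact and convex.

Fix $\lambda$ and choose $i,j$ by (8). The polynomial $y\mapsto\Omega_{ij}(\gamma hy)$ has norm at least $(\gamma h)^L\|\lambda\|_\infty$. Lemma B.2 gives a point $y$ in one of the sets with

$$
\big|g_{(y,e_i,j)}(0)-g_{(y,0,j)}(0)\big|=\gamma\,|\Omega_{ij}(\gamma hy)|\ge\gamma(\gamma h)^L\varepsilon\|\lambda\|_\infty .
$$

Each $g_\tau$ has degree below $L$. Its $L$ nodes $s_{l,\tau}$ lie in $[0,1]$ and are at least $h$ apart. Lagrange interpolation therefore gives

$$
|g_\tau(0)|\le Lh^{-L}\max_l|g_\tau(s_{l,\tau})|.
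$$

Combining the last two displays with (11), and writing $\zeta_{\min}$ for the least of the $K$ values of $\zeta$, we obtain

$$
\max_{z\in Z}\langle\lambda,z\rangle\ge\varepsilon'\|\lambda\|_\infty\ge\frac{\varepsilon'}D\|\lambda\|_1,
\qquad
\varepsilon'=\frac{\zeta_{\min}}K\cdot\frac{h^L}{2L}\cdot\gamma(\gamma h)^L\varepsilon .
$$

This holds for every $\lambda$. By convex separation, $Z$ contains $[-\varepsilon'/D,\varepsilon'/D]^I$. Since $\mathcal P-c_{\rm unif}\subseteq[-1,1]^I$, every $\eta\le\varepsilon'/D$ is admissible in the definition of $\eta(L,K)$.

Finally, $K$, $D$ and $1/\zeta_{\min}$ are at most $e^{O(L)}$, while $1/h$ and $1/\gamma$ are polynomial in $L$. Thus $\varepsilon'/D\ge e^{-\Lambda-O(L^{3/2}\log L)}$, and (6) gives the lower bound. ∎

### B.4 Proof of Theorem 3.2: Upper Bound

Fix binary expansions of the numbers in $[0,1]$, using terminating expansions where possible and $1=0.11\ldots$. The *level-$k$ cell* of $y\in[0,1]^L$ is given by the first $k$ digits of each coordinate. Put $J=\lfloor\log_2(2^L/K)\rfloor$, so that $0\le J\le L$.

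**Lemma B.3.** *Suppose $U\subseteq[0,1]^L$ meets at most $KL2^k$ level-$k$ cells for each $1\le k\le J$. Let $\Phi(y)$ be a vector of $n$ multilinear monomials, where $2^{L-2}\le n\le2^{L-1}$. Then the closed convex hull of $\Phi(U)$ has volume at most $\exp(-n\Lambda+O(nL\log L))$.*

*Proof.* Choose $n$ vectors in the closure of $\Phi(U)$ with maximal absolute determinant. If that determinant is zero, so is the volume. Otherwise, Cramer's rule writes every vector of $\Phi(U)$ as a combination of them with coefficients in $[-1,1]$. The volume is then at most $2^n$ times the absolute determinant. It therefore suffices to bound the determinant with rows $\Phi(y^1),\dots,\Phi(y^n)$, for arbitrary points of $U$.

Write each point as $y=\sum_{k=0}^J2^{-k}d_k$ with $d_k\in[0,1]^L$. Here $d_k$ is half the vector of $(k+1)$st digits for $k<J$, and $d_J$ is the rescaled remainder. The level-$k$ cell determines $d_0,\dots,d_{k-1}$. Introduce complex variables $t_1,\dots,t_J$ and set

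$$
y(t)=d_0+t_1d_1+t_1t_2d_2+\dots+t_1\cdots t_Jd_J,\qquad P(t)=\det\big(\Phi(y^a(t))\big)_{a=1}^n .
$$

We must bound $|P(\frac12,\dots,\frac12)|$.

Fix $k$ and write $y(t)=o+t_ku$. Neither $o$ nor $u$ involves $t_k$, and $o$ is the same for all points in one level-$k$ cell. Expand each row as

$$
\Phi(o+t_ku)=\sum_{E\subseteq[L]}t_k^{|E|}\,u_E\,\partial_E\Phi(o).
$$

Now expand the determinant by choosing one set $E$ for each row. A term vanishes if two rows from the same cell choose the same $E$.

For $r<R$ there are at most $L\binom Lr$ sets of size at most $r$. So in a nonzero term, at most $KL^22^k\binom Lr$ rows have $|E|\le r$. The exponent of $t_k$ in that term is $\sum_{r\ge0}\#\{\text{rows with }|E|>r\}$. Consequently $P$ is divisible by $t_k^{m_k}$, where

$$
m_k=\sum_{r<R}\Big(n-KL^22^k\binom Lr\Big)_+ .
$$

This holds for every $k$, so $P/\prod_kt_k^{m_k}$ is a polynomial. When all $|t_k|=1$, every matrix entry has modulus at most $(L+1)^L$. The maximum principle gives

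$$
\big|P(\tfrac12,\dots,\tfrac12)\big|\le2^{-\sum_km_k}\;n!\,(L+1)^{Ln}. \tag{12}
$$

For $0<X\le2^J$ we have

$$
\sum_{k=1}^J(1-2^k/X)_+\ge(\log_2X-3)_+ .
$$

This is trivial for $X<2$, and otherwise follows by summing over $k\le\lfloor\log_2X\rfloor$. Apply it to $X_r=n/\big(KL^2\binom Lr\big)$, which satisfies $X_r\le2^{L-1}/K\le2^J$. Since $n\ge2^{L-2}$,

$$
(\log2)\sum_km_k\ge n\sum_{r<R}(\log X_r-3\log2)_+\ge n\Lambda-O(nL\log L).
$$

Substituting this into (12), with $n!\le2^{Ln}$, proves the lemma. ∎

A schedule is monotone, so the level-$J$ cells it visits form a chain in $\{0,\dots,2^J-1\}^L$. Extend this to a maximal chain. Maximal chains are lattice paths with fewer than $L2^J$ steps, so there are at most $L^{L2^J}$ of them. The number of $K$-tuples of maximal chains is thus at most $L^{L2^L}$.

Fix one such tuple, and let $U$ be the union of its cells. At level $k$, each chain coarsens to a chain of at most $L2^k$ cells. So $U$ satisfies the hypothesis of Lemma B.3.

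For $i<L$, let $\Phi_i(y)=(y_A)_{A:(i,A)\in I}\in\mathbb R^{n_i}$. Consider any mixture of schedules contained in $U$. Each $dF_i$ is a probability measure, so by (5) the $i$th block of coordinates of the mixture lies in the closed convex hull of $\Phi_i(U)$. Multiplying the volume bounds over blocks and summing over tuples gives

$$
\operatorname{vol}\mathcal M_K\le L^{L2^L}\exp\big(-D\Lambda+O(DL\log L)\big).
$$

Since $L2^L\le8D$, the first factor is absorbed by the error term.

The polytope $\mathcal P$ has full dimension and integer vertices, so $\operatorname{vol}\mathcal P\ge1/D!\ge e^{-O(DL)}$. Therefore $V(L,K)\le e^{-\Lambda+O(L\log L)}$. Together with $\eta(L,K)\le V(L,K)$ and (6), this completes the proof of Theorem 3.2. ∎
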